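# The Price of Divide-and-Conquer Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic algorithms for the metric $k$-Median problem that summarize small pieces of the input and merge the summaries up a balanced tree. The known algorithm of this kind loses a constant factor at every level, so with summaries of $O(k)$ points its approximation factor is polynomial in $N=n/k$. We ask how much of this loss is necessary. We show that summaries of $2k+3$ points achieve the factor $\exp((1+o(1))\sqrt{\ln N\ln\ln N})$. This is optimal, including the constant in the exponent, even for summaries of $k\,\mathrm{polylog}(N)$ points. We also determine the tradeoff for larger summaries. In particular, with $kN^{\epsilon}$ points the best factor is $\Theta(3^{1/\epsilon})$.

## 1 Introduction

A divide-and-conquer clustering algorithm splits its input into pieces, replaces each piece by a few representatives, and repeats on the representatives. Formally, $n=k2^H$ points of a metric space are placed at the leaves of a complete binary tree of height $H$, with $k$ points to a leaf. A leaf holds its own points, and any other node holds the points sent by its children. A node may query the distance between any two points it holds. It then sends its parent a *summary*, which consists of at most $S$ of these points and any amount of side information. The root outputs $k$ input points as centers, and pays the sum of the distances from all $n$ points to their nearest centers.

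Larger pieces and larger fan-in fit this description, since a node may simply forward all it holds. The same pattern of computation appears whenever data is aggregated over a network or summaries are prepared in parallel.

Guha, Mishra, Motwani, and O'Callaghan [11] showed that such an algorithm need lose only a constant factor each time it reclusters. Throughout the paper we write
$$L=\ln(n/k),\qquad \sigma=\ln(S/k).$$
In this notation their algorithm, Smaller-Space, is a $2^{O(L/\sigma)}$-approximation. We ask whether the compounding of errors belongs to that algorithm or to divide-and-conquer itself. That is, what is the best approximation factor $R=R(n,k,S)$ of any deterministic algorithm of the above form?

**Related Work on Summaries** Mergeable summaries were formalized by Agarwal et al. [1], and clustering over tree networks is studied in [2, 18]. With randomization the compounding can be avoided. Sampled coresets [7, 10] of $k\,\mathrm{polylog}(n)$ points can be merged up the tree to give a constant factor. Deterministic coresets are known in Euclidean space [8, 13], where a node can reason about centers it has never seen. For deterministic summaries in a general metric space, we know of no bound better than that of [11].

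**Related Work on Deterministic Clustering** The closest work is that of Costa and Farokhnejad [9]. They obtain an $O(L)$-approximation in $\tilde O(nk)$ time on the same binary tree, by letting every node read again all the input points below it. They remark that exponential growth seems unavoidable when the input is sparsified as in [11].

Lower bounds on deterministic distance queries were proved by Chang [6], by Bateni et al. [3], and in [9]. From these we borrow the ideas of completing the answered queries to a shortest-path metric and of bounding the growth of balls in the query graph. By the algorithm of [9], however, a bound on the number of queries alone cannot give a lower bound on $R$ beyond $O(L)$.

**Our Results** For every $k$ and every $S\ge 2k+3$, we prove the following as $n/k\to\infty$.

| Summary size | Best deterministic factor |
|---|---|
| $\sigma=o(\sqrt L)$ | $\exp\big((1+o(1))\sqrt{L\ln(L/\sigma^2)}\big)$ |
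| $\sigma=\Theta(\sqrt L)$ | $\exp(\Theta(\sqrt L))$ |
| $\sigma=\omega(\sqrt L)$ and $\sigma=o(L)$ | $3^{(1+o(1))L/\sigma}$ |
| $\sigma=\epsilon L$ with $\epsilon$ fixed | $\Theta(3^{1/\epsilon})$ |

Thus the exponential dependence on $1/\epsilon$ in [11] is inherent in deterministic divide-and-conquer. For small summaries, on the other hand, plain reclustering is far from optimal. The right factor is subpolynomial, and its logarithm is asymptotically the same for $2k+3$ points as for $k\,\mathrm{polylog}(n/k)$ points.

In Section 2 we sharpen the analysis of reclustering to get the base 3. In Section 3 we give the algorithm for small summaries. It runs in $\tilde O(nk)$ time when $S=2k+3$, and it extends to arbitrary orders of merging. In Section 4 we prove the lower bounds, and in Section 5 we treat sums of squared distances. The lower bounds allow unlimited computation. They do use the balanced tree, and we make no claim about algorithms that scan the points sequentially.

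## 2 Clustering with Large Summaries

We first set up the bookkeeping used by both of our algorithms. We then see how far plain reclustering can go.

### 2.1 Records and Their Error

Let $X$ be the input and $d$ the metric. Fix an optimal solution, of cost $\mathrm{OPT}$, and let $r(x)$ be the distance from $x$ to its nearest optimal center.

A *record* is an input point $c$ together with a weight $w(c)>0$ and a radius $e(c)\ge0$. A set $T$ of records *represents* $Y\subseteq X$ if there are numbers $f(x,c)\ge0$, for $x\in Y$ and $c\in T$, such that
$$\sum_c f(x,c)=1,\qquad \sum_x f(x,c)=w(c),\qquad \sum_x f(x,c)\,d(x,c)\le w(c)e(c).$$
The assignment $f$ is used only in the analysis. The *error* of $T$ is $E(T)=\sum_c w(c)e(c)$. Each input point starts as a record of weight 1 and radius 0.

Let $\mathrm{opt}(T)$ be the optimal $k$-Median cost of the weighted set $T$, with centers taken from $T$. As a black box we use the deterministic algorithm of Mettu and Plaxton [15]. It finds $k$ centers of cost at most $\beta\,\mathrm{opt}(T)$ in $\tilde O(|T|^2)$ time, for an absolute constant $\beta\ge1$. Here $\tilde O$ hides logarithms of $n$ and of the ratio of the largest to the smallest distance.

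The next theorem restates the basic estimates of [11] for records.

**Theorem 2.1** *Let $T$ represent $Y$.*

1. *There are numbers $u(c)\ge0$ with $\sum_c u(c)=\sum_{x\in Y}r(x)$ and $w(c)r(c)\le w(c)e(c)+u(c)$ for all $c\in T$.*
2. *$\mathrm{opt}(T)\le2\sum_c w(c)r(c)$.*
3. *If $Y=X$, the centers found by the black box on $T$ cost at most $(1+2\beta)(E(T)+\mathrm{OPT})$ on $X$.*

**Proof:** For part 1, set $u(c)=\sum_x f(x,c)r(x)$ and sum the inequalities $r(c)\le d(x,c)+r(x)$ with coefficients $f(x,c)$.

For part 2, move each optimal center to its nearest point of $T$. Every $c\in T$ is then within $2r(c)$ of a center.

For part 3, route each input point through its records. This costs at most $E(T)+\beta\,\mathrm{opt}(T)$, and parts 1 and 2 give $\mathrm{opt}(T)\le2(E(T)+\mathrm{OPT})$. $\Box$

Both algorithms have the following shape. Suppose we can reduce any set of records to at most $K$ records, where $k\le K\le S$. Let $b\ge2$ be the largest power of two with $bK/2\le S$, so that $b>S/K$. The nodes at heights $\log_2b,\,2\log_2b,\ldots$ reduce their records. All other nodes forward what they hold, which is at most $bK/2$ records. The reductions at one height form a *round*, and there are at most $L/\ln b$ rounds. Finally the root applies the black box.

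### 2.2 Reclustering at a Factor of Three per Round

To get the right base we recluster almost optimally, using a few extra centers.

**Theorem 2.2** *Let $\kappa=\ln(2+\ln(\beta H))$. If $\sigma>\kappa$, there is a deterministic polynomial-time algorithm with approximation factor $O(3^{L/(\sigma-\kappa)})$.*

**Proof:** To reduce $T$, start with the centers of the black box. Then, $\lceil k\ln(\beta H)\rceil$ times, add the point of $T$ that lowers the cost most.

We use the standard greedy argument [16]. Adding all $k$ optimal centers of $T$ would remove any excess of the cost over $\mathrm{opt}(T)$, so one of them removes at least a $1/k$ fraction of it. The final cost is therefore at most $(1+1/H)\,\mathrm{opt}(T)$, and there are at most $K=ke^{\kappa}$ centers.

Merge each record into its nearest center. A center $c$ gets the total weight of the records $c'$ merged into it, and its radius is the weighted average of their values $e(c')+d(c',c)$. The error grows by exactly the cost of the clustering.

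Let $E$ be the total error of all records before a round. By Theorem 2.1 the round increases it by at most $2(1+1/H)(E+\mathrm{OPT})$. After $h\le H$ rounds,
$$E+\mathrm{OPT}\le(3+2/H)^h\,\mathrm{OPT}\le2\cdot3^h\,\mathrm{OPT}.$$
Since $\ln b>\sigma-\kappa$, Theorem 2.1(3) finishes the proof. $\Box$

Plain reclustering can lose a constant factor per round even with an exact solver on a line. This is the familiar breakdown of the remedian [17]. Take $k=1$ and $b\ge4$, and keep one median per reduction. Mark the root and, recursively, $b/2+1$ of the $b$ subproblems of every marked node. Put the marked input points at 1 and the others at 0. After $h$ rounds the output is 1, although only a $(1/2+1/b)^h$ fraction of the input lies there. For constant $b$ the loss is $n^{\Omega(1)}$, so small summaries need a different rule.

## 3 Clustering with $2k+3$ Points

Errors compound through a feedback. The cost of a round depends on how far the records are from the optimal centers, and each round may move them farther away.

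To interrupt the feedback we group the rounds into *stages*. At the start of a stage, each record saves its weight and radius as $w_0(c)$ and $e_0(c)$. During the stage we shift weight only in ways that preserve $\sum_c w(c)e_0(c)$. The saved radii then keep bounding the distance to the optimal centers, up to a term that depends on the *multipliers*
$$a(c)=w(c)/w_0(c).$$
We start a new stage when the multipliers become too large.

### 3.1 A Single Reduction

We use the black box only to form groups. A small linear system decides which members of a group carry its weight. Reducing a support while preserving a few linear sums is Carathéodory's argument, used for coresets in [14], and we carry it out by the walk of Beck and Fiala [4].

**Algorithm Reweight($T$)**

1. Run the black box on $T$. Let $T_1,T_2,\ldots$ be the nonempty clusters, of which there are at most $k$. Let $\delta(c)$ be the distance from $c$ to the center of its cluster.
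2. Let $Q=\sum_c a(c)$ and $\theta=\max\{Q/k,\ \max_c a(c)\}$.
3. Find a vector $y$ with $0\le y(c)\le\theta w_0(c)$, having at most $k+3$ coordinates strictly between their bounds, such that $y(T_i)=w(T_i)$ for all $i$ and
$$\sum_c y(c)\delta(c)=\sum_c w(c)\delta(c),\qquad \sum_c y(c)e_0(c)=\sum_c w(c)e_0(c),\qquad \sum_c\frac{y(c)}{w_0(c)}=Q.$$
4. Return the records with $y(c)>0$. Such a record $c\in T_i$ keeps $w_0(c)$ and $e_0(c)$. Its new weight is $y(c)$ and its new radius is
$$e'(c)=\delta(c)+\frac1{w(T_i)}\sum_{c'\in T_i}w(c')\big(e(c')+\delta(c')\big).$$

**Theorem 3.1** *Step 3 can be carried out with $O(|T|^2)$ arithmetic operations. If $T$ represents $Y$, then the output $T'$ represents $Y$, has at most $2k+3$ records, and satisfies*
$$E(T')\le E(T)+4\beta\sum_{c\in T}w(c)r(c).$$

**Proof:** Start from $y=w$, which satisfies the equations and the bounds. Call a coordinate *free* if it is strictly between its bounds.

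Suppose more than $k+3$ coordinates are free. Then there are four linearly independent vectors $\mathbf 1_c-\mathbf 1_{c'}$, where $c$ and $c'$ are free and in the same cluster. Some nonzero combination of them leaves the three displayed sums unchanged. Move $y$ in this direction until a free coordinate reaches a bound. Coordinates that are not free never change, so there are at most $|T|$ moves, each taking $O(|T|)$ operations.

A coordinate at its upper bound contributes $\theta\ge Q/k$ to the last sum. Hence at most $k$ coordinates are at their upper bounds, and at most $2k+3$ are nonzero.

For $c\in T_i$ define
$$f'(x,c)=\frac{y(c)}{w(T_i)}\sum_{c'\in T_i}f(x,c').$$
This assigns each $x$ fully and gives $c$ the weight $y(c)$. For $c'\in T_i$ we have $d(x,c)\le d(x,c')+\delta(c')+\delta(c)$. It follows that $\sum_x f'(x,c)d(x,c)\le y(c)e'(c)$, so $T'$ represents $Y$.

Finally, the equations of Step 3 give $E(T')=E(T)+2\sum_c w(c)\delta(c)$. The last sum is at most $\beta\,\mathrm{opt}(T)$, and Theorem 2.1(2) applies. $\Box$

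From now on $K=2k+3\le5k$, and $b$ is chosen as in Section 2.1. Within a stage, the error inherited from earlier stages now grows only linearly with the number of rounds.

**Theorem 3.2** *Suppose the total error of all records is $E$ at the start of a stage. After at most $g$ rounds of Reweight it is at most*
$$(1+4\beta g)\,E+40\beta\,b^{g-1}\,\mathrm{OPT}.$$

**Proof:** At the start of the stage every summary has at most $K$ records, each with multiplier 1. Reweight preserves the sum of the multipliers, so every call in round $i$ of the stage has $Q\le Kb^i$. By induction, all multipliers are at most $5b^i$ after round $i$.

Apply Theorem 2.1(1) to the set of all records at the start of the stage. It gives $w_0(c)r(c)\le w_0(c)e_0(c)+u(c)$ with $\sum_c u(c)=\mathrm{OPT}$. Multiplying by the current value of $a(c)$, we see that throughout the stage
$$w(c)r(c)\le w(c)e_0(c)+a(c)u(c).$$
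Sum this over all records entering round $i$. The sum of $w(c)e_0(c)$ is still $E$, and so
$$\sum_c w(c)r(c)\le E+5b^{i-1}\,\mathrm{OPT}.$$
By Theorem 3.1, round $i$ adds at most $4\beta$ times this amount to the total error. The theorem follows because $\sum_{i=1}^g b^{i-1}\le2b^{g-1}$. $\Box$

### 3.2 The Full Algorithm

The second term in Theorem 3.2 is harmless as long as it is below the error already incurred. So once we have lost a factor $A$, we can afford about $\log_bA$ further rounds at an additional factor of only $O(\log_bA)$. This dictates the lengths of the stages.

**Algorithm Stages**

1. Let $A_0=1$. For $j\ge1$ let $g_j=1+\lfloor\log_bA_{j-1}\rfloor$ and $A_j=(1+4\beta g_j)A_{j-1}$.
2. For $j=1,2,\ldots$, set $w_0=w$ and $e_0=e$ in every record, and then perform $g_j$ rounds of Reweight. Stop when the root is reached.
3. Apply the black box to the records at the root.

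A node needs to know only its height in order to follow this schedule.

**Theorem 3.3** *If $S\ge2k+3$ and $\sigma=o(\sqrt L)$, Algorithm Stages has approximation factor at most $\exp\big((1+o(1))\sqrt{L\ln(L/\sigma^2)}\big)$.*

**Proof:** Let $h\le H$ be the number of stages begun, and let $E_j$ be the total error after stage $j$, with $E_0=0$. Since $b^{g_j-1}\le A_{j-1}$, Theorem 3.2 gives
$$E_j/A_j\le E_{j-1}/A_{j-1}+10\,\mathrm{OPT}.$$
Hence $E_h\le10hA_h\,\mathrm{OPT}$, and by Theorem 2.1(3) the approximation factor is $O(hA_h)$.

It remains to bound $A_h$. Put $\alpha_j=\ln A_j$ and $\gamma=\ln(1+4\beta g_h)$, so that $\alpha_j-\alpha_{j-1}\le\gamma$ for $j\le h$. The first $h-1$ stages are complete, there are at most $L/\ln b$ rounds, and $g_j\ln b>\alpha_{j-1}$. Therefore $\sum_{j\le h-2}\alpha_j\le L$. For $h\ge2$ this gives
$$\alpha_{h-2}^2=\sum_{j=1}^{h-2}(\alpha_j-\alpha_{j-1})(\alpha_j+\alpha_{j-1})\le2\gamma L.$$
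So in all cases $\alpha_h\le\sqrt{2\gamma L}+2\gamma$.

Let $\lambda=\sqrt L/\ln b$. Since $\max\{2,S/(5k)\}\le b\le S/k$, we have $\lambda=\Theta(\sqrt L/\sigma)$, which tends to infinity. Now
$$e^{\gamma}\le1+4\beta\big(1+\alpha_h/\ln b\big)=O(\lambda\gamma).$$
Thus $2\gamma\le(2+o(1))\ln\lambda=(1+o(1))\ln(L/\sigma^2)$. Both $\gamma$ and $\ln h$ are $O(\ln L)$, and the theorem follows. $\Box$

**The Running Time** When $S=2k+3$ we have $b=2$. Each of the $O(n/k)$ nodes then handles $O(k)$ records in $\tilde O(k^2)$ operations, for a total of $\tilde O(nk)$.

Numbers of polylogarithmic length suffice. In the $\ell$-th round, round each $y(c)$ down to a multiple of $(K^2H)^{-\ell}$ and give the remainder in each cluster to its heaviest record. That record has weight at least $(K^2H)^{1-\ell}/K$, so no weight grows by more than a factor $1+1/H$. Round the radii up by at most the same factor. Over at most $H$ rounds these factors multiply to a constant, so Theorem 3.2 holds with a larger constant in place of $\beta$.

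### 3.3 Extension to Arbitrary Merge Orders

In [1], summaries may be merged in any order, and $n$ is not known in advance. The logarithmic method of Bentley and Saxe [5] handles this case.

**Theorem 3.4** *There is a deterministic summary of $O(k\log(n/k))$ points that, under any order of merging, gives approximation factor $\exp((1+o(1))\sqrt{L\ln L})$.*

**Proof:** Take $b=2$. Keep fewer than $k$ unprocessed points and, for each height, the records produced by at most one complete tree of that height. To merge two summaries, pool their contents. If there are now $k$ or more unprocessed points, form a leaf from $k$ of them. While two trees have equal height, combine them as Algorithm Stages would.

No tree has height above $\log_2(n/k)$. The bounds on the error in Theorems 3.2 and 3.3 apply to each tree, with $\mathrm{OPT}$ replaced by the sum of $r$ over the points of that tree. These sums total at most $\mathrm{OPT}$. Now apply Theorem 2.1(3) to the union of all the records and the unprocessed points. $\Box$

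## 4 Lower Bounds

We now show that neither algorithm can be much improved. The adversary also works in stages. It answers queries as if distances grew by a factor $2g+1$ from one stage to the next. Afterwards it exhibits a consistent metric in which the points that survived long are outliers, and most other points are close together.

Put
$$m=\lfloor2HS/k\rfloor+2,\qquad\Delta=1+m^2H.$$

**Theorem 4.1** *Let $g,h\ge1$ be integers such that*
$$h\big(\ln(2Hm)+(g-1)\ln\Delta\big)+\frac{h(h+1)}2\ln(2g+1)\le L.\tag{1}$$
*Then $R\ge\big((2g+1)^h-2\big)/4$.*

The proof takes up the next two subsections. Let $\rho_i=(2g+1)^i$. By (1) we can choose integer heights $0=H_0<H_1<\dots<H_h=H$ such that
$$t_i:=2^{H_i-H_{i-1}}\ge H\rho_i\,m\,\Delta^{g-1}.\tag{2}$$
A node is in *stage* $i$ if its height lies in $(H_{i-1},H_i]$.

### 4.1 The Adversary

The instance will consist of $k$ distant classes. If the classes were fixed in advance, a node could devote most of its summary to one of them. We therefore form the classes as the algorithm runs.

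The points below each node are divided into $k$ classes, each containing one point from every leaf below that node. At a leaf the classes are single points. The *load* of a class at a node is the number of its points in that node's summary.

Once both children of $v$ have produced their summaries, we form the classes of $v$. For each $i$, unite the class with the $i$-th largest load at the left child and the class with the $i$-th smallest load at the right child. We then answer the queries of $v$ as follows.

- Points in different classes are at distance $Z=k\rho_h$.
- Distinct points of one class are at distance $2\rho_{i-1}$, where $i$ is the stage of their lowest common ancestor.

The classes of $v$ restrict to the classes of its descendants, so a repeated query receives the same answer.

**Theorem 4.2** *Every load is at most $m-1$.*

**Proof:** The $i$-th largest load at a node is at most $S/i$. Two united classes have ranks $i$ and $k+1-i$, so one of them has load at most $2S/k$. The largest load therefore grows by at most $2S/k$ from one height to the next. It is at most 1 at the leaves. $\Box$

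### 4.2 Completing the Metric

Suppose the root has produced its output, and fix one of its classes $Y$. Choose $x^*\in Y$, taking it to be an output center if $Y$ contains one.

We define a set $P_v$ for each node $v$. For a leaf, $P_v$ consists of its one point of $Y$. For the root, $P_v=\{x^*\}$. For any other node, $P_v$ consists of the points of $Y$ in its summary, together with $x^*$ if $x^*$ lies below $v$. Then $|P_v|\le m$. Moreover, a point of $P_v$ belongs to $P_u$ for every node $u$ between its leaf and $v$.

Define a graph $G$ on $Y$ as follows. For each node of stage $i$, with children $u$ and $u'$, join every point of $P_u$ to every point of $P_{u'}$ by a *stage-$i$ edge* of length $2\rho_{i-1}$. Every queried pair of distinct points of $Y$ is an edge, and its length is the answer we gave. Let $d_G$ be the shortest-path distance in $G$, which may be infinite.

An *$i$-block* is the set of points of $Y$ below a node $v$ of height $H_i$. The points of $P_v$ are the *survivors* of this block. A stage-$i$ edge joins survivors of two different $(i-1)$-blocks inside one $i$-block. Any path between different $(i-1)$-blocks uses an edge of stage at least $i$. Hence every edge is a shortest path.

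For $y\in Y$ let
$$\varphi(y)=\max\{\rho_j-d_G(x,y)\ :\ 0\le j\le h,\ x\text{ is a survivor of a }j\text{-block}\}.$$
One may think of $\varphi(y)$ as the distance from $y$ to a hidden center. We have $1\le\varphi\le\rho_h$ and $|\varphi(x)-\varphi(y)|\le d_G(x,y)$. A survivor of a $j$-block has $\varphi\ge\rho_j$. For distinct $x,y\in Y$ set
$$d(x,y)=\min\{d_G(x,y),\ \varphi(x)+\varphi(y)\}.$$
Do this in every class, and put different classes at distance $Z$.

**Theorem 4.3** *The function $d$ is a metric, and it agrees with all answers of the adversary.*

**Proof:** Within a class, each of the two terms in the minimum satisfies the triangle inequality. The mixed case follows from
$$d_G(x,y)+\varphi(y)+\varphi(z)\ge\varphi(x)+\varphi(z).$$
Each class has diameter at most $2\rho_h\le2Z$, so the triangle inequality also holds across classes.

Both ends of a stage-$i$ edge have $\varphi\ge\rho_{i-1}$, and the edge is a shortest path. The distance between its ends is therefore $2\rho_{i-1}$. $\Box$

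The main point is that few points are dragged away from the hidden center.

**Theorem 4.4** *The average of $\varphi$ over $Y$ is at most 2.*

**Proof:** Let $B$ be an $i$-block with $i\ge1$. Contract each of its $t_i$ $(i-1)$-blocks to a vertex, and keep the stage-$i$ edges. An $(i-1)$-block has at most $m$ survivors, and each survivor gets at most $m$ edges from each of its at most $H$ ancestors. So the contracted graph has maximum degree at most $\Delta-1$.

Call an $(i-1)$-block *exposed* if, in this graph, it is within $g-1$ edges of a vertex containing a survivor of $B$. At most $m\Delta^{g-1}$ blocks in $B$ are exposed. By (2), at most a $1/(H\rho_i)$ fraction of $Y$ lies in exposed $(i-1)$-blocks.

Fix $y\in Y$. Let $i$ be the largest index for which the $(i-1)$-block of $y$ is exposed, and let $i=0$ if there is none. We claim that for every $j\ge i$ and every survivor $x$ of a $j$-block,
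$$d_G(x,y)\ge\rho_j-\rho_i.$$
We use induction on $j$. The case $j=i$ is trivial, so let $j>i$ and consider a path from $x$ to $y$.

If the path uses an edge of stage above $j$, its length is at least $2\rho_j$. Otherwise it stays in the $j$-block of $x$. The $(j-1)$-block of $y$ is not exposed, so the path uses at least $g$ edges of stage $j$. Their total length is at least $2g\rho_{j-1}=\rho_j-\rho_{j-1}$. The last of them ends at a survivor of a $(j-1)$-block. By induction the rest of the path has length at least $\rho_{j-1}-\rho_i$, which proves the claim.

The terms with $j<i$ in the definition of $\varphi(y)$ are also at most $\rho_i$, so $\varphi(y)\le\rho_i$. The average of $\varphi$ is therefore at most
$$1+\sum_{i=1}^h\frac{\rho_i}{H\rho_i}\le2.\qquad\Box$$

**Proof of Theorem 4.1:** The algorithm is deterministic, so by Theorem 4.3 it behaves on the metric $d$ exactly as it did against the adversary. Choosing a point of least $\varphi$ in each class shows that $\mathrm{OPT}\le2\sum_y\varphi(y)\le4n$.

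If some class contains no output center, the algorithm pays at least $(n/k)Z=n\rho_h$. Otherwise each class contains exactly one center, namely its point $x^*$, and $\varphi(x^*)=\rho_h$. A point $y$ is at distance at least $\rho_h-\varphi(y)$ from the center of its class, and at distance $Z\ge\rho_h$ from the other centers. By Theorem 4.4 the algorithm pays at least $n(\rho_h-2)$. $\Box$

### 4.3 The Tradeoff

It remains to choose $g$ and $h$. Against large summaries we take $g=1$. Small summaries make the graph $G$ sparse, and this lets the adversary take $g$ large.

**Theorem 4.5** *Let $S\ge2k+3$ and $n/k\to\infty$, with $k$ arbitrary.*

1. *If $\sigma=o(\sqrt L)$, then $\ln R=(1+o(1))\sqrt{L\ln(L/\sigma^2)}$.*
2. *If $\sigma=\Theta(\sqrt L)$, then $\ln R=\Theta(\sqrt L)$.*
3. *If $\sigma=\omega(\sqrt L)$ and $\sigma=o(L)$, then $\ln R=(\ln3+o(1))L/\sigma$.*
4. *If $\sigma=(\epsilon+o(1))L$ for a fixed $\epsilon\in(0,1)$, then for large $n/k$ the factor $R$ is within absolute constant factors of $3^{1/\epsilon}$.*

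*All the upper bounds are achieved in polynomial time.*

**Proof:** The upper bounds are Theorem 3.3 for part 1 and Theorem 2.2 for the other parts. For the lower bounds, note that $\ln(2Hm)=\sigma+O(\ln L)$ and $\ln\Delta=\Theta(\sigma+\ln L)$. Fix a small $\eta>0$.

For part 1 take
$$g=\lfloor\sqrt L/\ln\Delta\rfloor,\qquad\gamma=\ln(2g+1),\qquad h=\big\lfloor(1-\eta)\sqrt{2L/\gamma}\big\rfloor.$$
Then $g=\Theta(\min\{\sqrt L/\sigma,\sqrt L/\ln L\})$. So $\gamma\to\infty$ and, since $\sigma\ge\ln2$, we have $2\gamma=(1+o(1))\ln(L/\sigma^2)$. The first term of (1) is $O(h\sqrt L)=o(L)$, and the second is $((1-\eta)^2+o(1))L$. Hence (1) holds, and
$$\ln R\ge h\gamma-O(1)=(1-\eta-o(1))\sqrt{2\gamma L}.$$
Now let $\eta\to0$.

For the other parts take $g=1$, so that the left side of (1) is $h(\sigma+O(\ln L))+O(h^2)$. Condition (1) then holds with the following choices.

- In part 2, take $h=\lfloor c\sqrt L\rfloor$ for a small constant $c>0$.
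- In part 3, take $h=\lfloor(1-\eta)L/\sigma\rfloor$, which is $o(\sqrt L)$.
- In part 4, take $h=\lceil1/\epsilon\rceil-1$.

In each case $R\ge(3^h-2)/4\ge3^h/12$. $\Box$

The balanced tree is one possible order of merging, so the factor in Theorem 3.4 is optimal in the same sense.

## 5 Sums of Squared Distances and Higher Powers

Both arguments extend to the objective $\sum_xd(x,C)^p$, where $C$ is the set of centers. The case $p=2$ is the metric $k$-Means problem. Let $R_p$ be the best deterministic factor for this objective.

**Theorem 5.1** *For fixed $p\ge1$, $S\ge2k+3$, and $\sigma=o(\sqrt L)$, we have $\ln R_p=(1+o(1))\sqrt{pL\ln(L/\sigma^2)}$.*

**Proof:** For the upper bound, measure all costs, including $\mathrm{OPT}$, by their $p$-th roots. Use a constant-factor black box for this measure, such as local search [12]. Require $\sum_xf(x,c)d(x,c)^p\le w(c)e(c)^p$, and let $E(T)=\|e\|$, where $\|e\|^p=\sum_cw(c)e(c)^p$. In Step 3 of Reweight, preserve the weighted sums of $\delta^p$ and $e_0^p$. In Step 4, replace the weighted average by the weighted $p$-th power mean.

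The argument for Theorem 2.1(2) is pointwise, so it still applies. Minkowski's inequality turns the bound of Theorem 3.1 into $E(T')\le E(T)+4\beta\|r\|$, and the same bound holds for the union of all calls in a round.

At the start of a stage set $u(c)=\sum_xf(x,c)r(x)^p$. Then $r(c)\le e_0(c)+(u(c)/w_0(c))^{1/p}$. The records entering round $i$ therefore satisfy $\|r\|\le E+(5b^{i-1})^{1/p}\,\mathrm{OPT}$. So the last term in Theorem 3.2 becomes $O(b^{(g-1)/p})\,\mathrm{OPT}$.

Now take $g_j=1+\lfloor p\log_bA_{j-1}\rfloor$. The proof of Theorem 3.3 gives $\sum_{j\le h-2}\alpha_j\le L/p$, and hence $\alpha_h\le\sqrt{2\gamma L/p}+2\gamma$, with the same bound on $\gamma$. Raising the factor $O(hA_h)$ to the power $p$ gives the upper bound.

For the lower bound, replace $\rho_i$ by $\rho_i^p$ in (2). This multiplies the second term of (1) by $p$. The proof of Theorem 4.4 now shows that $\varphi^p$ has average at most 2, so the optimum is at most $2^{p+1}n$. By convexity the algorithm pays at least $n(\rho_h-2)^p$. Take $g$ and $\gamma$ as in Theorem 4.5(1), and $h=\lfloor(1-\eta)\sqrt{2L/(p\gamma)}\rfloor$. Then
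$$\ln R_p\ge ph\gamma-O(1)=(1-\eta-o(1))\sqrt{2p\gamma L},$$
and we let $\eta\to0$. $\Box$
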